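\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{open}[thm]{Open problem}
\newcommand{\cl}[1]{\textup{#1}}

\title{A counting proof of the depth hierarchy\\ for unique hard attention transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ryvkin showed that no fixed number of layers captures all languages of generalized unique hard attention transformers (GUHATs). We prove this by counting lookup tables, without circuit lower bounds, random restrictions or logic. The same count shows that a single extra layer always recognizes more. We also give direct proofs of two inclusions concerning masking and finite type.
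\end{abstract}

\tableofcontents

\section{Introduction}

This note gives an elementary explanation of why deeper unique hard attention transformers recognize more formal languages. In each layer of such a transformer, every position selects one position by maximizing a score, and combines the data found there with its own. In the generalized model the data, the scores and the combining functions are arbitrary.

Despite this freedom, on inputs of length $n$ a transformer of fixed depth is described by a few tables of size polynomial in $n$. There are too few such tables to describe all $2^{2^n}$ sets of binary words of length $n$. Yet each of these sets is recognized by a transformer that reads one letter per layer. These two observations make up our proof of the depth hierarchy.

\subsection{Literature overview}

\begin{itemize}
\item \cite{Ryv}. The hierarchy is Theorem 3.1 of this paper, whose proof is the only earlier one we know of. It glues hypothetical shallow transformers for the bounded-depth Dyck languages into one for $\mathtt{DYCK}$-$1$. It needs three outside results: bounded-depth Dyck languages are in GUHAT, $\cl{GUHAT}\subset AC^0$, and $\mathtt{DYCK}$-$1\notin AC^0$. The last rests on the circuit lower bound of \cite{FSS}. The last two could be replaced by the random restriction argument of \cite{Hahn}.

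\item \cite{HAF}. This is the work closest to our method. Its Lemmas 1 and 2 observe that only polynomially many values occur at each length, and that scores can be replaced by their ranks. There, these facts prepare the simulation by $AC^0$ circuits. We reprove both in Lemma \ref{lem:count}.

\item \cite{Sha}. Comparing the number of devices with the number of Boolean functions is Shannon's method, familiar from size hierarchies for circuits. It is applied to the number of heads in a single softmax layer in \cite{RST}.

\item \cite{YCA}. This paper derives a layer-by-layer hierarchy for masked transformers with finitely many activation values from a hierarchy in temporal logic. Its translation to logic does not cover the arbitrary position encodings allowed here.

\item \cite{SHT}. Pointer doubling, a standard technique of parallel computation, is implemented there by attention layers. We use it for Theorem \ref{thm:tight}.
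\end{itemize}
None of our proofs relies on a cited result.

\subsection{Potentially new observations}

\begin{itemize}
\item The main contribution is the proof of the depth hierarchy, Theorem \ref{thm:main}. It needs only the definition of the model and is complete within Section \ref{sec:count}.
\item Theorem \ref{thm:tight} strengthens the statement. One extra layer suffices, and the deeper transformer can be taken bilinear, with or without masking. The argument of \cite{Ryv} gives no bound on the number of extra layers.
\item Section \ref{sec:rel} reproves the two inclusion theorems \cite[Theorems 4.9 and 4.11]{Ryv} without passing through Boolean RASP or temporal logic. It is not needed for the hierarchy.
\end{itemize}

\section{The transformer variants}

We use the URASP programs of \cite{Ryv}, in which one line is one layer. Words $w=w_0\dots w_{n-1}$ are nonempty, and $[m]=\{1,\dots,m\}$.

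\subsection{Transformers without masking}

\begin{definition}
A \emph{program with $D$ lines} over a finite alphabet $\Sigma$ computes lists $L_0,\dots,L_D$ of length $n$, with entries in arbitrary sets $V[0],\dots,V[D]$. The first is $L_0(i)=E_n(w_i,i)$, where the \emph{initialization} $E_n:\Sigma\times\{0,\dots,n-1\}\to V[0]$ is arbitrary. Call $x_l(i)=(L_0(i),\dots,L_l(i))$ the \emph{column} of level $l$ at position $i$.

Line $l\geq1$ consists of a real-valued \emph{score} $s_l$ and a $V[l]$-valued \emph{activation} $v_l$, both functions of two columns of level $l-1$. Position $i$ \emph{attends to} the rightmost $j$ maximizing $s_l(x_{l-1}(i),x_{l-1}(j))$, and sets $L_l(i)=v_l(x_{l-1}(i),x_{l-1}(j))$. The word is accepted if $L_D(n-1)$ lies in a given set $valid\subset V[D]$.

We write $\cl{GUHAT}_D$ for the class of languages recognized in this way.
\end{definition}

Putting $u_l(x,y)=(x,v_l(x,y))$, we can write a line as
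\begin{equation}\label{eq:update}
x_l(i)=u_l\bigl(x_{l-1}(i),x_{l-1}(j)\bigr).
\end{equation}
A \emph{point-wise} line is one whose activation ignores the second argument. Since such a line can copy the previous list, extra lines never reduce expressivity.

\begin{definition}
The class $\cl{UHAT}_D$ is obtained by requiring the $V[l]$ to be finite-dimensional real vector spaces and the scores to be bilinear. As in \cite{Ryv}, activations remain arbitrary. A program has \emph{finite type} if $\bigcup_n\operatorname{Image}(E_n)$ is finite; the prefix F- indicates this restriction. Omitting the subscript $D$ means taking the union over all $D$.
\end{definition}

\subsection{Transformers with masking}

\begin{definition}
In a \emph{masked} program, position $i$ maximizes only over $j<i$. At $i=0$, each line returns a \emph{default} value, which is a function of the current column. The resulting classes are $\cl{MGUHAT}_D$ and $\cl{MUHAT}_D$.
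\end{definition}

\begin{remark}[cf.\ {\cite[Section 2.2]{Ryv}}]\label{rem:mask}
We have $\cl{MGUHAT}_D\subset\cl{GUHAT}_D$. Indeed, add the position to the initialization, replace each score $s$ by $e^s$ for $j<i$ and by $0$ for $j\geq i$, and let the activation return the default when $i=0$.
\end{remark}

\section{The depth hierarchy}

In this section the alphabet is $\{0,1\}$.

\subsection{Counting transformers}\label{sec:count}

\begin{thm}[{\cite[Theorem 3.1]{Ryv}}]\label{thm:main}
For every $D\geq0$ there are $D'>D$ and a language in $\cl{GUHAT}_{D'}\setminus\cl{GUHAT}_D$.
\end{thm}

\begin{proof}
By Lemma \ref{lem:count} below, the number of subsets of $\{0,1\}^n$ that belong to $\cl{GUHAT}_D$ is at most $2^{p(n)}$ for a polynomial $p$. Fix $n>D$ with $p(n)<2^n$. Then some $A\subset\{0,1\}^n$ is not in $\cl{GUHAT}_D$.

However, $n+1$ lines recognize $A$. Initialize each position with its letter, its index and the input length. In line $l=1,\dots,n$, give score $1$ to position $l-1$ and score $0$ to all others, and copy the letter attended to. A last, point-wise line tests whether the input length is $n$ and the copied letters spell a word of $A$.
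\end{proof}

\begin{lem}\label{lem:count}
Let $n\geq1$ and $M=(2n)^{2^D}$. As $K$ ranges over $\cl{GUHAT}_D$, the number of different sets $K\cap\{0,1\}^n$ is at most
\[
M^{(2D+2)M}=2^{O(n^{2^D}\log n)}\qquad(D\text{ fixed},\ n\to\infty).
\]
\end{lem}

\begin{proof}
Put $M_l=(2n)^{2^l}$, so that $M_l=M_{l-1}^2$. Given a program, let $X_l$ be the set of all columns of level $l$ that occur on words of length $n$. We have $|X_0|\leq 2n$, and \eqref{eq:update} gives $|X_l|\leq|X_{l-1}|^2$. So we can label the elements of $X_l$ by distinct numbers in $[M_l]$.

The score $s_l$ takes at most $M_l$ values on $X_{l-1}^2$. Replace each value by its rank among them. This preserves all comparisons and ties, and hence the positions attended to.

The program can now be run on any word of length $n$ using only labels and the following $2D+2$ tables, in which unused entries are set to $1$:
\begin{itemize}
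\item the initialization, $\{0,1\}\times\{0,\dots,n-1\}\to[M_0]$;
\item for each $l\in[D]$, the ranks of $s_l$ and the map $u_l$, both $[M_{l-1}]^2\to[M_l]$;
\item the decision to accept or reject, $[M_D]\to[2]$.
\end{itemize}
The domains and codomains do not depend on the program, and each has at most $M$ elements. So there are at most $M^M$ choices for each table.
\end{proof}

\begin{remark}~
\begin{itemize}
\item The proof works equally for leftmost tie-breaking. It also works for any fixed number $H$ of heads per layer, with $M_l=(2n)^{(H+1)^l}$ and $H$ rank tables per layer.
\item The separating language is finite, hence star-free, as are the languages used in \cite{Ryv}. The proof there shows in addition that some bounded-depth Dyck language separates the classes. This is not part of the theorem, and counting does not give it.
\end{itemize}
\end{remark}

\subsection{One more layer is enough}

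Applying the same count to words with few ones gives the optimal $D'$, and a separation at every large length. To keep the scores bilinear we use an integer variant of a function from the proof of \cite[Theorem 4.9]{Ryv}:
\[
\varphi_m(j)=(m-j)3^j\qquad(m,j\in\{0,1,2,\dots\}).
\]
It is positive exactly when $j<m$. In that range it increases strictly with $j$, since $3(t-1)>t$ for $t\geq2$.

\begin{thm}\label{thm:tight}
For every $D\geq0$ there are a language $K\in\cl{UHAT}_{D+1}\cap\cl{MUHAT}_{D+1}$ and a number $n_0$ such that every language in $\cl{GUHAT}_D$ differs from $K$ at every length $n\geq n_0$.
\end{thm}

\begin{proof}
Let $k=2^{D+1}-1$, and let $W_n$ be the set of words of length $n$ with exactly $k$ ones. For all $n$ from some $n_0$ on, there is a set $A_n\subset W_n$ that is not of the form $K'\cap W_n$ with $K'\in\cl{GUHAT}_D$:
\begin{itemize}
\item If $D\geq1$, then $k>2^D$, so the number $2^{\binom nk}$ of subsets of $W_n$ eventually exceeds the bound of Lemma \ref{lem:count}.
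\item If $D=0$, take $A_n=\{10^{n-1}\}$ for $n\geq3$. A program without lines sees only the length and the last letter, so it cannot distinguish $10^{n-1}$ from $010^{n-2}$.
\end{itemize}
It remains to recognize, with $D+1$ lines, a language $K$ such that $K\cap W_n=A_n$ for $n\geq n_0$.

Each position $i$ keeps $w_i$, $i$, $n$ and a set of positions, initially $S_0(i)=\{i\}$. In line $l$ it gives position $j$ the score $w_j\varphi_m(j)$, where $m=\min S_{l-1}(i)$. If there is a one to the left of $m$, then the nearest such position $j$ wins, with positive score, and we set $S_l(i)=S_{l-1}(i)\cup S_{l-1}(j)$. Otherwise the winning score is nonpositive, and we set $S_l(i)=S_{l-1}(i)$.

By induction, $S_l(i)$ consists of $i$ and the nearest $2^l-1$ ones to its left, or all of them if there are fewer. Indeed, if $S_{l-1}(i)$ does not yet contain them all, then it contains the nearest $2^{l-1}-1$, and $S_{l-1}(j)$ supplies the next $2^{l-1}$ as far as they exist.

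Consequently, distinct words of $\bigcup_nW_n$ produce distinct final entries $L_{D+1}(n-1)$. Taking $valid$ to be the set of final entries of the words in $\bigcup_{n\geq n_0}A_n$ gives the required $K$.

To make the scores bilinear, store the entry at position $i$, with current set $S$, as
\[
\Bigl(w_i,\ i,\ n,\ \sum_{p\in S}2^p,\ \min S,\ 1,\ w_i3^i,\ iw_i3^i\Bigr)\in\mathbb R^8.
\]
The score of entries $a$ at $i$ and $b$ at $j$ is then $a_5b_7-a_6b_8$. Finally, positive scores occur only for $j<m\leq i$. So the program computes the same lists under masking, with the default leaving the entry unchanged.
\end{proof}

\section{Relations between the variants of finite type}\label{sec:rel}

Following \cite{Ryv}, call a score \emph{separable} if it is a finite sum $\sum_t f_t(x)g_t(y)$. It becomes bilinear once a point-wise line has stored the values of all $f_t$ and $g_t$.

In a program of finite type, the set $X$ of columns of a given level, over inputs of all lengths, is finite by induction on the level. We may therefore encode the entries by real numbers. Moreover, every real function on $X^2$ is separable:
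\begin{equation}\label{eq:sep}
h(x,y)=\sum_{b\in X}h(x,b)\,\mathbf 1_{y=b}.
\end{equation}
Thus, as observed in \cite{Ryv}, bilinearity is no restriction in finite type.

\subsection{Removing the mask}

\begin{thm}[{\cite{BKLP,YCA}, see \cite[Theorem 4.9]{Ryv}}]\label{thm:unmask}
$\cl{F-MUHAT}\subset\cl{UHAT}$.
\end{thm}

\begin{proof}
Replace the finitely many score values by their ranks, so that they are integers. Add $i$ and $n$ to the initialization and put $N=n3^n$. With $x,y$ denoting the original columns at $i,j$, replace each score $s$ by
\[
\bar s=\varphi_i(j)\,N^{s(x,y)}=(i3^j-j3^j)\sum_{b\in X}N^{s(x,b)}\,\mathbf 1_{y=b}.
\]
Expanding the right side shows that $\bar s$ is separable. For $j\geq i$ we have $\bar s\leq0$. For $j<i$, the factor $\varphi_i(j)$ lies in $[1,N)$ and increases with $j$. So for $i\geq1$ the maximizer of $\bar s$ is the rightmost maximizer of $s$ among the $j<i$. At $i=0$ we let the activation return the default.
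\end{proof}

\subsection{Adding a mask}

The next proof uses that repeated symbols are invisible to hard attention. A version of this for leftmost attention appears in \cite[Lemma D.2]{JSLC}. The list we compute is the latest appearance record of automata theory \cite{GH}. The pigeonhole argument for strictness adapts those of \cite[Section 5.3]{YCA} and \cite[Example 4.12]{Ryv}.

\begin{thm}[{\cite[Theorem 4.11 and Example 4.12]{Ryv}}]\label{thm:mask}
$\cl{F-UHAT}\subsetneq\cl{F-MUHAT}$.
\end{thm}

\begin{proof}
Take an unmasked program whose initial values lie in a finite set $B$. Its lines can be run on any nonempty list $a_0,\dots,a_{n-1}$ over $B$. Call a position \emph{redundant} if its initial value occurs again further right.

By induction on the level, positions with equal initial values have equal columns. Since ties go to the right, a redundant position is never attended to. A second induction shows that deleting any set of redundant positions leaves all other columns unchanged. The last position is not redundant, so acceptance depends only on the list $R$ of initial values at the non-redundant positions.

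A masked program with the same initialization computes $R$. Position $i$ starts with the list $(a_i)$. In each line it gives score $1$ to those $j<i$ for which $a_j$ is not yet in its list, and $0$ to the others. If the winner has score $1$, it prepends that $a_j$. Otherwise, and by default, it keeps its list. The last position thereby collects the last occurrences from right to left, and holds $R$ after $|B|$ lines. By \eqref{eq:sep}, this proves the inclusion.

For strictness, consider the binary words with at least two ones. A masked program of finite type recognizes them: using the scores $w_j$ and $L_1(j)$, it computes
\[
L_1(i)=w_i+\max_{j<i}w_j,\qquad L_2(i)=\max\Bigl(L_1(i),\max_{j<i}L_1(j)\Bigr),
\]
with $\max\emptyset=0$, and accepts on the value $2$. Now take an unmasked program as above and $n>2|B|^2$. There are positions $p<q<r$ with the same pair $(E_n(0,\cdot),E_n(1,\cdot))$. Consider the two words whose sets of ones are $\{q\}$ and $\{p,q\}$. Position $p$ is redundant in both, and deleting it leaves the same list. So the program cannot distinguish them.
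\end{proof}

\subsection{Summary}

Theorem \ref{thm:tight} and Remark \ref{rem:mask} show that, for every $D\geq0$,
\[
\mathcal C_D\subsetneq\mathcal C_{D+1}\qquad\text{for each }\mathcal C\in\{\cl{GUHAT},\cl{MGUHAT},\cl{UHAT},\cl{MUHAT}\}.
\]
Theorems \ref{thm:unmask} and \ref{thm:mask} give $\cl{F-UHAT}\subsetneq\cl{F-MUHAT}\subset\cl{UHAT}$. Counting does not determine the depth of a prescribed language, so it leaves the following question unanswered.

\begin{open}
How many lines does a GUHAT need to recognize the correct bracket expressions of nesting depth at most $k$?
\end{open}

\end{document}
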